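# A Cardinality Constraint Makes Max-3SAT Strictly Harder, Assuming the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Max-ℓSAT-CC asks for an assignment with at most $k$ true variables that maximizes the weight of the satisfied clauses, each of which has at most $\ell$ literals. Without the bound $k$, the optimal approximation ratio for $\ell=3$ is $7/8$ unless P = NP. With the bound, Bläser, Heynen, and Manthey achieve $19/27-\varepsilon$. We prove that, assuming the Unique Games Conjecture, achieving ratio $0.855<7/8$ is NP-hard. This holds even if no literal is negated and some feasible assignment satisfies every clause. It follows from a general theorem that turns negatively correlated distributions with equal marginals into hardness results for monotone submodular constraints.

We also give a randomized $0.77$-approximation for $\ell=3$. For $\ell=2$, we show without numerical search that Gaussian threshold rounding is optimal under the same conjecture. The exact ratio for $\ell=3$ remains open.

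*Key words:* approximation algorithms, hardness of approximation, satisfiability, cardinality constraints, noise stability

## 1 Introduction

An instance of Max-ℓSAT consists of Boolean variables $x_1,\dots,x_n$ and non-negatively weighted clauses, each a disjunction of at most $\ell$ literals. The value of an assignment $x$ is the weight of the clauses it satisfies. We write $\#(x)$ for the number of ones in $x$.

In Max-ℓSAT-CC, the input also contains an integer $k$, and only assignments with $\#(x)\le k$ are feasible. An $\alpha$-approximation algorithm runs in polynomial time and returns a feasible assignment whose expected value is at least $\alpha$ times the optimum OPT. If no literal is negated, the problem is Maximum Coverage with every element in at most $\ell$ sets.

We ask whether the constraint makes Max-3SAT harder to approximate, or whether better rounding could recover the unconstrained ratio.

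### 1.1 Known and Related Results

Karloff and Zwick [16] gave a $7/8$-approximation for Max-3SAT, whose analysis was completed by Zwick [28]. Håstad [14] showed that every larger ratio is NP-hard to achieve. Under the Unique Games Conjecture (UGC), Brakensiek, Huang, Potechin, and Zwick [8] recently ruled out $7/8$ for the unconstrained problem once clauses may have five literals.

With a cardinality constraint and unbounded clause length, the optimal ratio is $1-1/e$ [11,27]. For length $\ell$, Bläser, Heynen, and Manthey [6] obtain $1-(1-1/\ell)^\ell-\varepsilon$, extending a result of Ageev and Sviridenko [1] for coverage. For $\ell=3$ this is about $0.704$, and we know of no better published ratio. The best published hardness bound we know is $7/8$, which Cohen-Addad, Karthik, and Lee [9] proved even for coverage.

For $\ell=2$, Raghavendra and Tan [26] obtained a ratio above $0.92$ by Gaussian threshold rounding when $k=\Theta(n)$. Manurangsi [20] extended this to all $k$ for coverage. Austrin and Stanković [4] proved hardness at about $0.929$ under the UGC. This agrees numerically with the ratio of the rounding and lies below the unconstrained ratio $0.940$ [19]. Their proof rests on Borell's inequality [7] for two Gaussians.

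For general constraints, Ghoshal and Lee [13] turn integrality gaps into hardness under the Small-Set Expansion Hypothesis. They lose factors that depend on the arity and on $k/n$.

### 1.2 New Results

Assuming the UGC, we prove that Max-3SAT-CC is NP-hard to approximate with ratio $0.855$, even on satisfiable instances without negations (Theorem 4). A proof of the UGC has been announced [24]. We state it as a hypothesis wherever we use it.

The bound comes from a general technique (Theorem 3). Take a monotone submodular constraint and a distribution on its inputs with equal marginals, nonsingular covariance matrix, and non-positive correlations. Under the UGC, it is hard to beat the value that threshold rounding achieves on this distribution. Pairwise independent distributions, the usual source of hardness for higher arity [3], are the case of zero correlation. For clauses of length three and four, negative correlation gives strictly stronger bounds.

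The underlying Gaussian inequality is a counterpart, for non-positive correlations, of results of Isaksson and Mossel [15] and Neeman [22] for non-negative ones. We use Neeman's Hessian computation and the induction of De, Mossel, and Neeman [10].

In Section 4 we raise the approximation ratio for Max-3SAT-CC to $0.77$ for all $k$ (Theorem 8). For $\ell=2$, we prove that our hardness bound and the ratio of threshold rounding coincide exactly (Theorem 10). The numerical value in that case was already known. We do not close the gap between $0.77$ and $0.855$.

## 2 Hardness from Negative Correlation

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $\mu$ be a distribution on $\{0,1\}^\ell$ with marginals $p_i$ and correlation matrix $R$. *Threshold rounding* draws $Z\sim N(0,R)$ and sets
$$X_i=\mathbf 1[Z_i\le\Phi^{-1}(p_i)].$$
Coordinates that are constant under $\mu$ keep their values. For $f:\{0,1\}^\ell\to[0,1]$, let $\mathrm{Thr}_f(\mu)=\mathbb E f(X)$. We omit $f$ when it is the disjunction.

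We call $\mu$ *admissible* if the following hold:

- All marginals equal some $p\in(0,1)$.
- $R$ is positive definite.
- $R_{ij}\le0$ for all $i\ne j$.

The function $f$ is *submodular* if $f(1,1,z)-f(1,0,z)-f(0,1,z)+f(0,0,z)\le0$ for every pair of coordinates and every setting $z$ of the others. An instance of Max-$f$-CC is a probability distribution on $\ell$-tuples of variables, with repetitions allowed, together with a bound $k$. The value of an assignment is the expectation of $f$ on a random tuple.

For this section, fix an admissible $\mu$ and a monotone submodular $f$. For $y\in[0,1]^\ell$, let $F(y)$ be the expectation of $f$ on independent bits with means $y_i$, and let
$$J(y)=\mathbb E f\big(\mathbf 1[Z_1\le\Phi^{-1}(y_1)],\dots,\mathbf 1[Z_\ell\le\Phi^{-1}(y_\ell)]\big).$$
The function $J$ is non-decreasing and 1-Lipschitz in each coordinate, and smooth on $(0,1)^\ell$. Put $\bar J(s)=J(s,\dots,s)$, so that $\bar J(p)=\mathrm{Thr}_f(\mu)$. In the next lemma, subscripts on $J$ and $K$ denote partial derivatives.

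**Lemma 1**

*(a) $F\le J$ on $[0,1]^\ell$.*

*(b) $\sum_{i,j}R_{ij}J_{ij}(y)\,a_ia_j\le0$ for all $y\in(0,1)^\ell$ and $a\in\mathbb R^\ell$.*

*(c) $\bar J$ is concave.*

**PROOF.** Let $K(u)=J(\Phi(u_1),\dots,\Phi(u_\ell))$. For $i\ne j$, the derivative $K_{ij}$ is the density of $(Z_i,Z_j)$ at $(u_i,u_j)$ times a conditional expectation of a second difference of $f$. Hence $K_{ij}\le0$, for every positive definite correlation matrix.

Plackett's identity [25] states that $\partial K/\partial R_{ij}=K_{ij}$. Along the path $I+s(R-I)$, $0\le s\le 1$, the derivative of $K$ is therefore $\sum_{i<j}R_{ij}K_{ij}\ge0$. This proves (a).

Write $\varphi_i=\varphi(u_i)$. The residuals $Z_j-R_{ij}Z_i$ are independent of $Z_i$. Conditioning on $Z_i=u_i$ thus shows that $J_i=K_i/\varphi_i$ depends on $u$ only through the numbers $u_j-R_{ij}u_i$ for $j\ne i$. Consequently,
$$J_{ij}=\frac{K_{ij}}{\varphi_i\varphi_j}\quad(i\ne j),\qquad J_{ii}=-\frac1{\varphi_i^2}\sum_{j\ne i}R_{ij}K_{ij}.$$
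Since $R_{ij}K_{ij}\ge0$, we get
$$\sum_{i,j}R_{ij}J_{ij}a_ia_j=-\sum_{i<j}R_{ij}K_{ij}\Big(\frac{a_i}{\varphi_i}-\frac{a_j}{\varphi_j}\Big)^2\le0,$$
which is (b). On the diagonal all $\varphi_i$ are equal, so $\bar J''=2\varphi_1^{-2}\sum_{i<j}(1-R_{ij})K_{ij}\le0$. This gives (c). □

Equip $\{0,1\}^N$ with the $p$-biased product measure. Let $\chi(b)=(b-p)/\sqrt{p(1-p)}$ and $\chi_S(x)=\prod_{r\in S}\chi(x_r)$. For $g=\sum_S\hat g(S)\chi_S$, define
$$T_\theta g=\sum_S\theta^{|S|}\hat g(S)\chi_S,\qquad \mathrm{Inf}_r(g)=\sum_{S\ni r}\hat g(S)^2.$$
We call $g$ *$\theta$-smooth* if $g=T_\theta u$ for some $u$ with $\|u\|_2\le1$.

We use hypercontractivity [23, Chapter 10]: for all $p,\theta\in(0,1)$ there is a $q\in(2,4]$, independent of $N$, such that $\|T_\theta h\|_q\le\|h\|_2$ for all $h$. The next lemma is a statement of Majority-is-Stablest type [21].

**Lemma 2** *For all $\theta\in(0,1)$ and $\varepsilon>0$, there is a $\tau>0$ with the following property. Let $g:\{0,1\}^N\to[0,1]$ be $\theta$-smooth with all influences at most $\tau$. Draw $x^1,\dots,x^\ell\in\{0,1\}^N$ so that the $N$ columns $(x^1_r,\dots,x^\ell_r)$ are independent samples from $\mu$. Then*
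$$\mathbb E\,F\big(g(x^1),\dots,g(x^\ell)\big)\le\bar J(\mathbb Eg)+\varepsilon.$$

**PROOF.** Let $\delta=\min\{1,\varepsilon\}/(4\ell)$ and $\tilde g=\delta+(1-2\delta)g$. Let $M_r\in[\delta,1-\delta]^\ell$ be the conditional expectation of $(\tilde g(x^1),\dots,\tilde g(x^\ell))$ given the first $r$ columns.

Write $g=T_\theta u$ and $u_r=\sum_{\max S=r}\hat u(S)\chi_S$. The $i$th coordinate of $M_r-M_{r-1}$ is $D_r(x^i)$, where $D_r=(1-2\delta)T_\theta u_r$. It has the form $a_i\chi(x^i_r)$, with $a_i$ determined by the earlier columns. Given those columns, the increment has mean zero and covariances $R_{ij}a_ia_j$. Taylor's theorem and Lemma 1(b) yield
$$\mathbb EJ(M_r)-\mathbb EJ(M_{r-1})\le C\,\mathbb E|D_r|^3,$$
where $C$ depends only on $f$, $\mu$, and $\delta$.

We have $|D_r|\le1$, $\|D_r\|_2^2\le\tau$, and $\|D_r\|_2\le\|D_r\|_q\le\|u_r\|_2$. By Cauchy–Schwarz,
$$\mathbb E|D_r|^3\le\mathbb E|D_r|^{1+q/2}\le\|D_r\|_2\,\|D_r\|_q^{q/2}\le\tau^{(q-2)/4}\|u_r\|_2^2.$$
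As $\sum_r\|u_r\|_2^2\le1$, we obtain $\mathbb EJ(M_N)\le\bar J(\mathbb E\tilde g)+\varepsilon/2$ for small $\tau$. Replacing $\tilde g$ by $g$ changes each side by at most $\ell\delta$. Lemma 1(a) completes the proof. □

A unique game consists of a bipartite multigraph $(V,W,E)$ and a permutation $\pi_e$ of $[N]$ for each edge. A labeling $L$ satisfies $e=(v,w)$ if $\pi_e(L(v))=L(w)$. We use the following equivalent form of the UGC, due to Khot and Regev [18]. For every $\eta>0$ there is an $N$ such that, for games in which all vertices of $V$ have the same degree, it is NP-hard to distinguish these two cases:

- *Yes:* Some labeling satisfies all edges incident to a set $V'\subseteq V$ with $|V'|\ge(1-\eta)|V|$.
- *No:* Every labeling satisfies at most an $\eta$ fraction of the edges.

Our reduction follows the long-code scheme of [17]. As in [2,4], concavity prevents any gain from dividing the budget unevenly among the codes.

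**Theorem 3** *Assume the UGC. Let $f:\{0,1\}^\ell\to[0,1]$ be monotone and submodular, let $\mu$ be admissible, and let $\varepsilon>0$. It is NP-hard to distinguish instances of Max-$f$-CC with $\mathrm{OPT}\ge\mathbb E_\mu f$ from instances with $\mathrm{OPT}\le\mathrm{Thr}_f(\mu)+\varepsilon$.*

**PROOF.** Choose a rational $p'=a/b<1$ with $p<p'\le p+\varepsilon$. To *raise* a string, change each zero to one independently with probability $(p'-p)/(1-p)$. This turns the $p$-biased measure into the $p'$-biased one. If $\chi'$ is the $p'$-biased analogue of $\chi$, a bit $y$ and its raised version $y'$ satisfy
$$\mathbb E[\chi'(y')\mid y]=\theta\chi(y),\qquad\theta^2=\frac{p(1-p')}{p'(1-p)}<1. \tag{1}$$
Take $\tau$ from Lemma 2. Let $B=\max_{d\ge1}d\theta^{2d}$ and $\eta=\min\{\varepsilon,\varepsilon\tau^2/(4B)\}$. The influences of a $\theta$-smooth function sum to at most $B$.

Given a unique game, create the $n$ variables $(v,\omega)\in V\times[b]^N$, and set $k=\lfloor(p'+\eta)n\rfloor$. We say that $\omega$ *represents* the string $(\mathbf 1[\omega_r\le a])_{r\in[N]}$. A tuple is drawn as follows.

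1. Let $w\in W$ be the endpoint of a uniformly random edge. Draw $x^1,\dots,x^\ell$ as in Lemma 2.
2. Independently for each $i$, pick a uniformly random edge $e=(v,w)$ at $w$. Raise the string $x^i\circ\pi_e=(x^i_{\pi_e(r)})_r$, and pick a uniformly random $\omega$ that represents the result. The $i$th variable of the tuple is $(v,\omega)$.

The instance has polynomial size.

*Yes case.* Set $(v,\omega)$ to one if $v\notin V'$ or $\omega_{L(v)}\le a$. This uses at most $k$ ones. The $i$th variable of a tuple has value at least $x^i_{L(w)}$. By monotonicity, the assignment has value at least $\mathbb E_\mu f$.

*No case.* Fix a feasible assignment. Let $h_v(y')$ be its average over the variables $(v,\omega)$ for which $\omega$ represents $y'$. Let $g_v(y)$ be the expectation of $h_v$ on a raised copy of $y$. By (1), $g_v$ is $\theta$-smooth, and so is
$$g_w(x)=\mathbb E_{e=(v,w)}\,g_v(x\circ\pi_e).$$
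The choices in step 2 are independent, so the value of the assignment is
$$\mathbb E_w\,\mathbb E\,F\big(g_w(x^1),\dots,g_w(x^\ell)\big).$$
By regularity, $\mathbb E_w\mathbb Eg_w$ is the fraction of ones, which is at most $p'+\eta$.

Call $w$ *bad* if $\mathrm{Inf}_r(g_w)>\tau$ for some $r$, and label it with such an $r$. Influences are convex and at most one. Hence at least a $\tau/2$ fraction of the edges $e=(v,w)$ at a bad $w$ satisfy $\mathrm{Inf}_{\pi_e^{-1}(r)}(g_v)\ge\tau/2$.

Each $g_v$ has at most $2B/\tau$ coordinates of influence at least $\tau/2$. Label $v$ with a random one of them, if there is any. The expected fraction of satisfied edges is at least $\Pr[w\text{ bad}]\cdot\tau^2/(4B)$. Thus $\Pr[w\text{ bad}]\le\varepsilon$.

By Lemma 2 and Lemma 1(c), the value is at most
$$\mathbb E_w\bar J(\mathbb Eg_w)+2\varepsilon\le\bar J(\mathbb E_w\mathbb Eg_w)+2\varepsilon\le\bar J(p)+(2\ell+2)\varepsilon.$$
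Rescaling $\varepsilon$ proves the theorem. □

## 3 Inapproximability of Max-3SAT-CC

The disjunction is monotone and submodular. For $\ell\ge3$ and $1/\ell<p\le1/(\ell-1)$, let $\mu_{\ell,p}$ give probability $(1-p)/(\ell-1)$ to each unit vector and the remaining probability to the all-ones vector. Its marginals are $p$, and its correlations are
$$\rho=1-\frac1{(\ell-1)p}\in\Big(-\frac1{\ell-1},\,0\Big].$$
Thus $\mu_{\ell,p}$ is admissible, and it always satisfies the clause.

The choice $p=1/(\ell-1)$ is pairwise independent and gives the bound $1-(1-\frac1{\ell-1})^\ell$, which is $7/8$ for $\ell=3$. A smaller budget gives a stronger bound.

**Theorem 4** *Assume the UGC. For weighted instances of Max-3SAT-CC without negated literals, it is NP-hard to distinguish the following cases:*

- *Some feasible assignment satisfies all clauses.*
- *Every feasible assignment satisfies at most a $0.8549$ fraction of the weight.*

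*In particular, achieving ratio $0.855$ is NP-hard.*

**PROOF.** Apply Theorem 3 to $\mu_{3,3/8}$, for which $\rho=-1/3$. Let $t=\Phi^{-1}(5/8)=0.318639\ldots$. By symmetry,
$$1-\mathrm{Thr}(\mu_{3,3/8})=U:=\Pr[Z_1,Z_2,Z_3\le t].$$
It suffices to show $U>0.1451$.

Let the common correlation be $-s$ with $0\le s\le1/3$. The density of $(Z_1,Z_2)$ at $(t,t)$ is $A(s)/(2\pi)$, and $\Pr[Z_3\le t\mid Z_1=Z_2=t]=\Phi(c(s))$, where
$$A(s)=\frac{e^{-t^2/(1-s)}}{\sqrt{1-s^2}},\qquad c(s)=t\sqrt{\frac{1+s}{(1-s)(1-2s)}}.$$
Plackett's identity gives
$$U=\Big(\frac58\Big)^3-\frac3{2\pi}\int_0^{1/3}A(s)\,\Phi(c(s))\,ds.$$
Since $\Phi$ is concave on $[0,\infty)$, its tangent at $1/2$ shows that the integrand is at most
$$H(s)=A(s)\big(0.5155+0.3521\,c(s)\big).$$

On $[0,1/3]$ we have
$$(\log A)''=\frac{1+s^2}{(1-s^2)^2}-\frac{2t^2}{(1-s)^3}\ge1-\frac{27}4t^2>0,$$
$$2(\log c)''=\frac1{(1-s)^2}-\frac1{(1+s)^2}+\frac4{(1-2s)^2}>0.$$
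So $A$ and $Ac$ are log-convex, and $H$ is convex. The trapezoidal rule therefore overestimates its integral. We use the following values.

| $s$ | $0$ | $1/12$ | $1/6$ | $1/4$ | $1/3$ |
|---|---|---|---|---|---|
| $A(s)\approx$ | 0.90345 | 0.89828 | 0.89785 | 0.90203 | 0.91082 |
| $c(s)\approx$ | 0.31864 | 0.37946 | 0.46175 | 0.58175 | 0.78050 |
| $H(s)\le$ | 0.5672 | 0.5832 | 0.6089 | 0.6499 | 0.7199 |

They give $\int_0^{1/3}H<0.2072$. Hence $U>0.24414-0.09894=0.1452$. □

For clauses of length four, pairwise independence gives $65/81$. This is not the right bound either.

**Corollary 5** *Assuming the UGC, there is an $\alpha<65/81$ such that achieving ratio $\alpha$ for Max-4SAT-CC is NP-hard, even on satisfiable instances without negated literals.*

**PROOF.** Let $U(p)=1-\mathrm{Thr}(\mu_{4,p})$. At $p=1/3$ we have $U=16/81$, $\rho=0$, and $d\rho/dp=3$. With $t=\Phi^{-1}(2/3)>0.43$, Plackett's identity gives
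$$U'(1/3)=-4(2/3)^3+18\,\varphi(t)^2(2/3)^2.$$
This is negative because $\varphi(t)^2<0.14<4/27$. Apply Theorem 3 with $p$ slightly below $1/3$. □

## 4 Approximation Algorithms

We now turn guarantees for single clauses into algorithms for every $k\ge1$. We combine the rounding of [26], the conditioning technique of [5,26], and the removal of surplus ones from [6]. First we reduce the number of variables to $O(k)$, extending the argument of [20] to longer clauses with negations.

**Lemma 6** *Let $0<\varepsilon<1$ and $M=\lceil\ell k/\varepsilon\rceil$. In polynomial time, we can fix all but at most $2M$ variables to zero while lowering the optimum by at most $4\varepsilon\,\mathrm{OPT}$.*

**PROOF.** Assume $n>2M$. Call a clause *mixed* if it has a negated literal, and *positive* otherwise. The all-zeros assignment satisfies the mixed clauses, so their total weight is at most OPT.

Let $A$ consist of the $M$ variables that occur in the largest weight of mixed clauses. Let $B$ consist of the $M$ variables that occur in the largest weight of positive clauses, and let $\Delta$ be the smallest such weight in $B$. We keep $A\cup B$.

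Take an optimal assignment, and set its $j\le k$ ones outside $A\cup B$ to zero. On mixed clauses this loses at most $j\ell\,\mathrm{OPT}/M\le\varepsilon\,\mathrm{OPT}$. On positive clauses it loses some amount $D\le\min\{j\Delta,\mathrm{OPT}\}$.

Now set $j$ independent uniform samples from $B$ to one. A mixed clause is affected with probability at most $j\ell/M\le\varepsilon$, which costs at most $\varepsilon\,\mathrm{OPT}$ in expectation.

A positive clause with $h$ variables in $B$ is hit with probability at least $(1-\varepsilon)jh/M$. The positive clauses already satisfied have weight at most OPT. Over the others, the weighted sum of the numbers $h$ is thus at least $M\Delta-\ell\,\mathrm{OPT}$. The expected gain is therefore at least $(1-\varepsilon)j\Delta-\varepsilon\,\mathrm{OPT}\ge D-2\varepsilon\,\mathrm{OPT}$. □

From now on, $n$ counts the remaining variables, so $n/k\le\kappa:=2\lceil\ell/\varepsilon\rceil$. Choose $\delta>0$ with $\sqrt\delta\,\kappa(\kappa+2)\le\varepsilon$, and let $r=\lceil1/(16\delta^2)\rceil$.

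For a target value $T$, our relaxation asks for mutually consistent distributions on all sets of at most $r+\ell$ variables. After conditioning on any assignment of positive probability to at most $r$ variables, we require the following:

- The covariance matrix $C$ is positive semidefinite.
- The marginals $p_i$ satisfy $\sum_ip_i\le k$.
- The expected weight of the satisfied clauses is at least $T$.

This is a semidefinite program of polynomial size, and it is feasible whenever some feasible assignment has value at least $T$. As usual, we suppress the exponentially small errors made in solving it.

---

**Algorithm 1** Threshold Rounding with a Cardinality Constraint

**Input:** an instance of Max-ℓSAT-CC with $\ell\ge2$, $\varepsilon>0$, $\lambda\in[0,1]$

1. Apply Lemma 6.
2. Solve the relaxation for the largest feasible $T$, found by binary search.
3. While $\sum_{i,j}C_{ij}^2>\delta^2n^2$, condition on the variable and value that minimize the resulting sum of variances.
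4. With probability $\lambda$, obtain $X$ by threshold rounding with the marginals $p_i$ and the correlations given by $C$. Otherwise, draw the $X_i$ independently with means $p_i$.
5. If $\#(X)>k$, keep a uniformly random set of $k$ ones. Return the result.

---

For a distribution $\mu$ with marginals $p_i$, let $\mathrm{Ind}(\mu)=1-\prod_i(1-p_i)$ and $\mathrm{Sat}(\mu)=\Pr_\mu[x\ne0]$.

**Lemma 7** *Suppose that*
$$\lambda\,\mathrm{Thr}(\mu)+(1-\lambda)\,\mathrm{Ind}(\mu)\ge\alpha\,\mathrm{Sat}(\mu)$$
*for every distribution $\mu$ on $\{0,1\}^\ell$. Then, for fixed $\ell$ and $\varepsilon$, Algorithm 1 is an $(\alpha-5\varepsilon)$-approximation for Max-ℓSAT-CC.*

**PROOF.** Conditioning on a non-constant $x_i$ lowers the variance of $x_j$ by $C_{ij}^2/C_{ii}\ge4C_{ij}^2$ in expectation. Each round of step 3 thus lowers the average variance by more than $4\delta^2$, so there are at most $r$ rounds. Afterwards $\sum_{i,j}|C_{ij}|\le\delta n^2$.

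Both roundings preserve marginals and commute with negating a variable. Apply the hypothesis to the literals of each clause, padded with zeros if necessary. This shows that the expected value of $X$ is at least $\alpha T\ge\alpha(1-4\varepsilon)\mathrm{OPT}$.

Gebelein's inequality [12] states that functions of two jointly normal variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value. Hence both roundings satisfy
$$|\mathrm{Cov}(X_i,X_j)|\le|C_{ij}|. \tag{2}$$
It follows that the surplus $Y=\max\{\#(X)-k,0\}$ has $\mathbb EY\le\sqrt\delta\,n$.

Given $X$, step 5 destroys a satisfied clause with probability at most $Y/k$. Split the variables into $\lceil n/k\rceil$ blocks of size at most $k$. Every clause that can still be satisfied is satisfied by the all-zeros assignment or by the indicator of a block. These clauses therefore weigh at most $(\kappa+2)\mathrm{OPT}$. The expected loss in step 5 is at most $\sqrt\delta\,\kappa(\kappa+2)\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$. □

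For $\ell=3$, we use the computer-assisted estimate behind the Max-Bisection algorithm of Raghavendra and Tan [26]. For every distribution on two bits, threshold rounding satisfies
$$\Pr[X_1\ne X_2]\ge0.85\,\Pr[x_1\ne x_2]. \tag{3}$$

**Theorem 8** *Max-3SAT-CC has a randomized polynomial-time $0.77$-approximation algorithm.*

**PROOF.** Let $\mu$ be a distribution on $\{0,1\}^3$ with $s=\mathrm{Sat}(\mu)>0$. Define $y\in[0,1]$ by $\mathbb E\#(x)=s(3-2y)$. Let $\nu(x)$ indicate that the three bits are not all equal. Since $\#(x)+2\nu(x)\ge3$ for $x\ne0$, we have $\mathbb E\nu(x)\ge sy$.

The number of unequal pairs of bits is $2\nu$, so (3) gives $\mathbb E\nu(X)\ge0.85\,sy$. The disjunction is at least $\nu(X)$ and at least $(\#(X)+\nu(X))/3$. Thus
$$\mathrm{Thr}(\mu)\ge s\cdot\max\{0.85\,y,\;1-\tfrac{23}{60}y\}.$$
The AM–GM inequality and the concavity of $z\mapsto1-(1-z/3)^3$ on $[0,3]$ give
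$$\mathrm{Ind}(\mu)\ge s\big(1-(2y/3)^3\big).$$

Combine these bounds with $\lambda=0.46$ and divide by $s$. The resulting function of $y$ is concave on $[0,\frac{30}{37}]$ and on $[\frac{30}{37},1]$. Its values at $0$, $\frac{30}{37}$, and $1$ are $1$, $0.7717\ldots$, and $0.771$. Lemma 7 applies with $\alpha=0.771$. □

Theorem 3 needs equal marginals, whereas Lemma 7 must handle all distributions. For two literals, this makes no difference.

**Lemma 9** *Let $\mu$ be a distribution on $\{0,1\}^2$ with correlation in $(-1,0)$. Obtain $\bar\mu$ by averaging the probabilities of $01$ and $10$. Then $\bar\mu$ is admissible and $\mathrm{Thr}(\bar\mu)\le\mathrm{Thr}(\mu)$.*

**PROOF.** Move along the segment from $\bar\mu$ to $\mu$. After renaming the bits, they are zero with probabilities $m_1=m-d$ and $m_2=m+d$, where $d\ge0$ increases. The covariance $\mu(00)-m^2+d^2$ is negative throughout. The correlation $\rho$ exceeds $-1$ because $\mu(00)+\mu(11)>0$. In particular, $\bar\mu$ is admissible.

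Let $P=m^2-d^2$ and $Q=(1-m)^2-d^2$, so that $\sqrt{PQ}$ is the product of the standard deviations. With primes denoting derivatives in $d$, AM–GM and $\rho<0$ give
$$\rho'=\frac{2d}{\sqrt{PQ}}+\rho d\Big(\frac1P+\frac1Q\Big)\le\frac{2d(1+\rho)}{\sqrt{PQ}}.$$

Put $t_i=\Phi^{-1}(m_i)$ and
$$h_1=\frac{t_2-\rho t_1}{\sqrt{1-\rho^2}},\qquad h_2=\frac{t_1-\rho t_2}{\sqrt{1-\rho^2}}.$$
The probability $U$ that both rounded bits are zero satisfies
$$U'=\Phi(h_2)-\Phi(h_1)+\rho'\sqrt{\frac{\varphi(t_1)\varphi(t_2)\varphi(h_1)\varphi(h_2)}{1-\rho^2}}.$$
Log-concavity of $\varphi$ gives $\Phi(h_1)-\Phi(h_2)\ge(h_1-h_2)\sqrt{\varphi(h_1)\varphi(h_2)}$. Moreover, $h_1-h_2=(1+\rho)(t_2-t_1)/\sqrt{1-\rho^2}$ and $2d=\Phi(t_2)-\Phi(t_1)$. So $U'\le0$ follows once we show
$$\Phi(t_2)-\Phi(t_1)\le(t_2-t_1)\sqrt{\gamma(t_1)\gamma(t_2)},\qquad\gamma(t)=\frac{\Phi(t)\Phi(-t)}{\varphi(t)}. \tag{4}$$

By symmetry, we may assume $t_2\ge|t_1|$. The function $\psi(t)=\Phi(t)/(t+1)$ decreases on $(-1,\infty)$. Indeed, on this interval $\Phi(t)-(t+1)\varphi(t)$ is smallest at $t=0$, where it is positive.

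The Mills ratio bound $\Phi(-t)\ge\varphi(t)/(t+1)$ for $t\ge0$ gives $\gamma(t_i)\ge\psi(|t_i|)\ge\psi(t_2)$. Also $\Phi(t_1)\ge(t_1+1)\psi(t_2)$, trivially so if $t_1\le-1$. Hence $\Phi(t_2)-\Phi(t_1)\le(t_2-t_1)\psi(t_2)$, which proves (4). □

**Theorem 10** *Let $\alpha_2$ be the infimum of $\mathrm{Thr}(\mu)/\mathrm{Sat}(\mu)$ over the admissible distributions on $\{0,1\}^2$. For every fixed $\varepsilon>0$, Max-2SAT-CC has a randomized $(\alpha_2-\varepsilon)$-approximation algorithm. Assuming the UGC, achieving ratio $\alpha_2+\varepsilon$ is NP-hard.*

**PROOF.** Hardness follows from Theorem 3. For the algorithm, we check the hypothesis of Lemma 7 with $\lambda=1$. Independent bits show that $\alpha_2\le1$.

If $\mu$ has non-negative covariance, then (2) gives $\mathrm{Thr}(\mu)\ge\mathrm{Sat}(\mu)$. If its correlation is $-1$, then $\mathrm{Thr}(\mu)=1$. Otherwise, Lemma 9 gives
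$$\mathrm{Thr}(\mu)\ge\mathrm{Thr}(\bar\mu)\ge\alpha_2\,\mathrm{Sat}(\bar\mu)=\alpha_2\,\mathrm{Sat}(\mu).\qquad\square$$

If admissible distributions are also the worst case of threshold rounding for three literals, then Theorem 3 and Lemma 7 determine the ratio of Max-3SAT-CC under the UGC. We have not been able to prove that they are.
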